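# Thresholding the second eigenvector of the graph p-Laplacian: a proof by the triangle inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bühler and Hein that thresholding the second eigenvector of the graph $p$-Laplacian recovers the optimal Cheeger cut as $p\to1$. The proof covers all $p>1$ and both normalizations, with the original constants. Its main step counts the edges inside the level sets and applies the triangle inequality once. This replaces the usual combination of co-area formula, edgewise chain rule and Hölder's inequality, and it yields a stronger bound.

## 1. Introduction

Spectral clustering relaxes a balanced graph cut problem to an eigenproblem and rounds the eigenvector by thresholding. For the standard graph Laplacian, the isoperimetric inequality controls the loss in this procedure (see Chung, 1997). Amghibech (2003) extended that inequality to the graph $p$-Laplacian. Building on this work, Bühler and Hein (2009, Theorem 4.4) proved that the normalized Cheeger cut $h^*$ found by thresholding and the optimal value $h$ satisfy $h\le h^*\le p\,h^{1/p}$, with a similar bound in the unnormalized case. This theorem is the justification for $p$-spectral clustering, and it is the subject of this note.

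The proofs known to us that reach this constant imitate the argument on manifolds. A concise version is that of Keller and Mugnolo (2016, Sections 3.2 and 3.3), which has four steps. One restricts the eigenvector to its positive part $g$. One applies the area and co-area formulas to $g^p$. On every edge one uses Amghibech's substitute for the chain rule,

$$|a^p-b^p|\le p\,|a-b|\Big(\frac{a^p+b^p}{2}\Big)^{\frac{p-1}{p}},\qquad a,b\ge0. \tag{1}$$

Finally, one separates the two factors by Hölder's inequality. Li and Milenkovic (2018) round arbitrary vectors by splitting them into positive and negative parts. The approach through monotonicity in $p$ (Zhang, 2021; Ge et al., 2023) treats both signs at once, but retains a signed form of (1) and Hölder's inequality. For $p=2$, Kwok et al. (2013, Appendix A) give a different argument with a weaker constant.

We count the edges *inside* the level sets rather than those leaving them. Each edge spans an interval of function values. Level sets with large cuts contain few edges, which bounds the $p$-norm of the distances from these intervals to the median. The triangle inequality then bounds the $p$-norm of their lengths from below. Differences of $p$-th powers along edges never arise, so there is no chain rule to apply and no product to separate. The function is not split by sign either.

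The outcome is the stronger estimate

$$\tfrac12\big[(1+h^*)^{1/p}-(1-h^*)^{1/p}\big]\le h^{1/p}.$$

The left side is at least $h^*/p$. This last scalar fact is (1) in other coordinates. Here it has a one-line proof and is used only to weaken the finished estimate to its familiar form.

For $p=2$, the corresponding strong isoperimetric inequality goes back to Mohar (1989); see Chung (1997, Chapter 2) for the normalized form. The variational principle in Section 3 is due to Amghibech (2003) and Bühler and Hein (2009), and we prove it again so that none of their results is assumed. Adding loops, testing with a two-valued function, shifting by a median and integrating over levels are standard devices. Our contribution is the proof of Theorem 4.2. We have not found this argument, or its conclusion for $p\ne2$, in the literature.

Section 2 fixes the cut criteria. Section 3 reduces the unnormalized case to the normalized one and characterizes the second eigenvector. Section 4 proves the theorem. Section 5, which the proof does not need, shows that our rounding bound is optimal.

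## 2. Cheeger cut criteria

As in Bühler and Hein (2009), the graph is finite, connected and undirected. It has vertex set $V$ with $|V|\ge2$ and weights $w_{ij}=w_{ji}\ge0$. Loops are allowed. For $C\subset V$ and $\overline C=V\setminus C$, write

$$d_i=\sum_j w_{ij},\qquad \mathrm{vol}(C)=\sum_{i\in C}d_i,\qquad \mathrm{cut}(C,\overline C)=\sum_{i\in C,\,j\in\overline C}w_{ij}.$$

Double sums run over ordered pairs. For $\emptyset\ne C\ne V$, the ratio and normalized Cheeger cuts are

$$\mathrm{RCC}(C,\overline C)=\frac{\mathrm{cut}(C,\overline C)}{\min\{|C|,|\overline C|\}},\qquad \mathrm{NCC}(C,\overline C)=\frac{\mathrm{cut}(C,\overline C)}{\min\{\mathrm{vol}(C),\mathrm{vol}(\overline C)\}}.$$

Their minima over $C$ are denoted by $h_{\mathrm{RCC}}$ and $h_{\mathrm{NCC}}$. The weight inside a set is

$$\sum_{i,j\in C}w_{ij}=\mathrm{vol}(C)-\mathrm{cut}(C,\overline C). \tag{2}$$

In particular, $\mathrm{NCC}(C,\overline C)\le1$.

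The *threshold partitions* of a nonconstant $f:V\to\mathbb R$ are the pairs $(C_t,\overline{C_t})$ with $C_t=\{i: f_i>t\}$ and both sides nonempty. Let $h(f)$ be the smallest value of NCC among them.

## 3. The graph p-Laplacian

Fix $p>1$ and put $\phi_p(x)=|x|^{p-1}\mathrm{sign}(x)$. The unnormalized and normalized $p$-Laplacians are

$$(\Delta_p^{(u)}f)_i=\sum_j w_{ij}\,\phi_p(f_i-f_j),\qquad (\Delta_p^{(n)}f)_i=\frac1{d_i}(\Delta_p^{(u)}f)_i .$$

It suffices to study the second operator. Indeed, let $D=\max_i d_i$ and increase each loop weight $w_{ii}$ by $D-d_i$. This changes neither the cuts nor $\Delta_p^{(u)}$, and it makes every degree equal to $D$. Marking the new graph by a tilde, we have

$$\widetilde\Delta_p^{(n)}=\Delta_p^{(u)}/D,\qquad \widetilde{\mathrm{NCC}}=\mathrm{RCC}/D. \tag{3}$$

### 3.1. The second eigenvalue and its eigenvectors

**Definition 3.1.** *For either operator $\Delta_p$, a vector $v\neq0$ is an eigenvector with eigenvalue $\lambda$ if $(\Delta_pv)_i=\lambda\,\phi_p(v_i)$ for all $i$. The second eigenvalue $\lambda_p^{(2)}$ is the smallest positive eigenvalue, and any eigenvector belonging to it is a second eigenvector.*

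Define

$$\|f\|_p^p=\sum_i d_i|f_i|^p,\qquad Q_p(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|^p,$$

and, for nonconstant $f$,

$$F_p^{(2)}(f)=\frac{Q_p(f)}{\min_{c\in\mathbb R}\|f-c\mathbf 1\|_p^p}.$$

This quotient is unchanged by shifts and nonzero scalings of $f$.

**Theorem 3.1** (Amghibech, 2003; Bühler & Hein, 2009). *The second eigenvalue of $\Delta_p^{(n)}$ exists and equals $\min F_p^{(2)}$. Every second eigenvector attains this minimum.*

**Proof:** Call $v$ *centered* if $\sum_i d_i\phi_p(v_i)=0$. The convex function $|x|^p$ lies above its tangent at $v_i$. Hence, for centered $v$ and any $f$,

$$\min_c\|f-c\mathbf 1\|_p^p\ \ge\ \|v\|_p^p+p\sum_i d_i\phi_p(v_i)(f_i-v_i), \tag{4}$$

since the term containing $c$ sums to zero. Taking $f=v$ gives $\min_c\|v-c\mathbf 1\|_p=\|v\|_p$.

Let $v$ be an eigenvector with eigenvalue $\lambda>0$. Summing the eigenvalue equations with weights $d_i$ shows that $v$ is centered, and hence nonconstant. Summing with weights $d_iv_i$ gives $Q_p(v)=\lambda\|v\|_p^p$. Thus $\lambda=F_p^{(2)}(v)$.

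It remains to show that $F_p^{(2)}$ has a minimum and that this minimum is a positive eigenvalue. Every function has a centered shift, by the intermediate value theorem. So minimizing $F_p^{(2)}$ amounts to minimizing $Q_p$ on the compact set of centered unit vectors. Let $v$ be a minimizer there and put $\lambda=Q_p(v)$, which is positive by connectedness. By (4), for all $f$,

$$Q_p(f)\ \ge\ \lambda\min_c\|f-c\mathbf 1\|_p^p\ \ge\ Q_p(v)+p\lambda\sum_i d_i\phi_p(v_i)(f_i-v_i).$$

The outer expressions are differentiable and equal at $f=v$, so their gradients agree there. This says that $p\,d_i(\Delta_p^{(n)}v)_i=p\lambda\, d_i\phi_p(v_i)$ for all $i$. □

## 4. The second eigenvector and the Cheeger cut

We now compare $F_p^{(2)}$ with the Cheeger cut in both directions, first passing from a partition to a function and then back.

### 4.1. Relaxation of the Cheeger cut

**Theorem 4.1** (Amghibech, 2003). *The second eigenvalue of $\Delta_p^{(n)}$ satisfies $\lambda_p^{(2)}\le2^{p-1}h_{\mathrm{NCC}}$.*

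**Proof:** Take an optimal partition, and let $f=1$ on $C$ and $f=-1$ on $\overline C$. Then $Q_p(f)=2^p\,\mathrm{cut}(C,\overline C)$. Convexity gives $|1-c|^p+|1+c|^p\ge2$, so $\|f-c\mathbf 1\|_p^p\ge2\min\{\mathrm{vol}(C),\mathrm{vol}(\overline C)\}$ for every $c$. Now apply Theorem 3.1. □

### 4.2. Isoperimetric inequality via the triangle inequality

For $0\le x\le1$, put

$$\psi_p(x)=\frac{(1+x)^{1/p}-(1-x)^{1/p}}2 .$$

For functions $a$ on $V\times V$ we use the weighted $p$-norm $\|a\|_w=\big(\sum_{i,j}w_{ij}|a_{ij}|^p\big)^{1/p}$.

**Theorem 4.2.** *Every nonconstant $f:V\to\mathbb R$ satisfies*

$$F_p^{(2)}(f)\ \ge\ 2^{p-1}\,\psi_p\big(h(f)\big)^p .$$

**Proof:** Put $\eta=h(f)$. Shift $f$ by a median, so that $\{f>0\}$ and $\{f<0\}$ each have at most half the total volume. Then scale by a positive factor so that $\|f\|_p=1$. Neither side of the claim changes, and now $F_p^{(2)}(f)\ge Q_p(f)$. Consider the interval with endpoints $f_i$ and $f_j$. Let $\ell_{ij}$ be its length and $b_{ij}$ its distance from $0$.

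For $t\ge0$, we have $b_{ij}>t$ exactly when $i,j$ both lie in $\{f>t\}$ or both lie in $\{f<-t\}$. Each of these two sets is either empty or a side of a threshold partition with at most half the volume. Its cut is therefore at least $\eta$ times its volume, and (2) gives

$$\sum_{i,j:\ b_{ij}>t}w_{ij}\ \le\ (1-\eta)\sum_{i:\ |f_i|>t}d_i .$$

Integrating against $p\,t^{p-1}dt$ over $t\geq 0$ yields $\|b\|_w^p\le1-\eta$.

Next,

$$|f_i|^p+|f_j|^p\ \le\ b_{ij}^p+(b_{ij}+\ell_{ij})^p .$$

Indeed, if $f_if_j>0$, the two sides have the same two terms. Otherwise $b_{ij}=0$ and $\ell_{ij}=|f_i|+|f_j|$. Summing with weights $w_{ij}$ and applying the triangle inequality, we get

$$2\ \le\ \|b\|_w^p+\|b+\ell\|_w^p\ \le\ (1-\eta)+\big((1-\eta)^{1/p}+\|\ell\|_w\big)^p .$$

This rearranges to $\|\ell\|_w\ge2\psi_p(\eta)$. Since $\|\ell\|_w^p=2Q_p(f)$, the claim follows. □

The theorem of Bühler and Hein results from combining the two bounds.

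**Theorem 4.3** (Bühler & Hein, 2009, Theorem 4.4). *Let $p>1$. Let $h^*_{\mathrm{RCC}}$ be the smallest RCC among the threshold partitions of any second eigenvector of $\Delta_p^{(u)}$. Let $h^*_{\mathrm{NCC}}$ be the smallest NCC among those of any second eigenvector of $\Delta_p^{(n)}$. Then*

$$h_{\mathrm{RCC}}\le h^*_{\mathrm{RCC}}\le p\,\big(\max_i d_i\big)^{\frac{p-1}p}\,h_{\mathrm{RCC}}^{1/p},\qquad\quad h_{\mathrm{NCC}}\le h^*_{\mathrm{NCC}}\le p\,h_{\mathrm{NCC}}^{1/p}.$$

**Proof:** The lower bounds hold by definition. For a second eigenvector $v$ of $\Delta_p^{(n)}$, Theorems 4.2, 3.1 and 4.1 give

$$2^{p-1}\psi_p(h^*_{\mathrm{NCC}})^p\ \le\ F_p^{(2)}(v)\ =\ \lambda_p^{(2)}\ \le\ 2^{p-1}h_{\mathrm{NCC}} .$$

Thus $\psi_p(h^*_{\mathrm{NCC}})\le h_{\mathrm{NCC}}^{1/p}$, which is the stronger estimate announced in the introduction. Moreover $\psi_p(x)\ge x/p$ on $[0,1]$, because $\psi_p(0)=0$ and convexity of $y\mapsto y^{1/p-1}$ gives

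$$p\,\psi_p'(x)=\tfrac12\big[(1+x)^{1/p-1}+(1-x)^{1/p-1}\big]\ \ge\ 1\qquad(0\le x<1).$$

This proves the normalized bound. For the graph in (3), that bound reads $h^*_{\mathrm{RCC}}/D\le p\,(h_{\mathrm{RCC}}/D)^{1/p}$, which is the unnormalized one. □

As $p\to1$, both upper bounds tend to the optimal values. A graph has only finitely many partitions, so thresholding returns an optimal Cheeger cut for all $p$ sufficiently close to $1$.

## 5. Rounding in p-spectral clustering

Numerical minimization of $F_p^{(2)}$ may stop before reaching a global minimum. Theorem 4.2 uses no eigenvalue equation, so it applies to whatever nonconstant vector is returned. As a guarantee for arbitrary vectors it is optimal: no increasing function that exceeds $\psi_p$ somewhere in $(0,1)$ can take its place.

**Proposition 5.1.** *For every $p>1$ and $0<\eta<1$ there is a sequence of weighted paths with functions $f$ such that $h(f)\ge\eta$ and $F_p^{(2)}(f)\to2^{p-1}\psi_p(\eta)^p$.*

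**Proof:** Let $r=(1+\eta)/(1-\eta)$. On the path $\{-k,\dots,k\}$, give the edge $\{m-1,m\}$ and its mirror image the weight $r^{-m}$, for $1\le m\le k$. Let $f$ be the odd function with $f_m=r^{m/p}-1$ for $m\ge0$.

The smaller side of a threshold partition is a tail $\{m,\dots,k\}$ with $m\ge1$, or its mirror image. Its cut is $r^{-m}$, and its volume is at most $r^{-m}+2\sum_{l>m}r^{-l}=r^{-m}/\eta$. Hence $h(f)\ge\eta$.

Each of the $2k$ edges contributes $(1-r^{-1/p})^p$ to $Q_p(f)$. For $1\le m<k$ we have $d_mf_m^p=(1+r^{-1})(1-r^{-m/p})^p$, and $d_kf_k^p\le1$. Therefore $\|f\|_p^p/(2k)\to1+r^{-1}$ as $k\to\infty$. By symmetry $f$ is centered, so

$$F_p^{(2)}(f)=\frac{Q_p(f)}{\|f\|_p^p}\ \longrightarrow\ \frac{(1-r^{-1/p})^p}{1+r^{-1}}=2^{p-1}\psi_p(\eta)^p .\qquad\square$$

## References

Amghibech, S. (2003). Eigenvalues of the discrete p-Laplacian for graphs. *Ars Combin.*, 67, 283–302.

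Bühler, T., & Hein, M. (2009). Spectral clustering based on the graph p-Laplacian. *Proc. 26th International Conference on Machine Learning*. With supplementary material (corrected June 2010).

Chung, F. (1997). *Spectral graph theory*. AMS.

Ge, C., Liu, S., & Zhang, D. (2023). New graph invariants based on p-Laplacian eigenvalues. arXiv:2310.08189.

Keller, M., & Mugnolo, D. (2016). General Cheeger inequalities for p-Laplacians on graphs. *Nonlinear Anal.*, 147, 80–95. arXiv:1509.06062.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., & Trevisan, L. (2013). Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. arXiv:1301.5584.

Li, P., & Milenkovic, O. (2018). Submodular hypergraphs: p-Laplacians, Cheeger inequalities and spectral clustering. arXiv:1803.03833.

Mohar, B. (1989). Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 47, 274–291.

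Zhang, D. (2021). Homological eigenvalues of graph p-Laplacians. arXiv:2110.06054.
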